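# Beyond finite depth: the Edge of Chaos of sparse, low-rank and other exchangeable deep networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Edge of Chaos is usually computed from a Gaussian Process limit at fixed depth, and then used to initialize very deep networks. We determine it directly, at unbounded depth, for nonlinear networks with dependent weights. The weight matrices have exchangeable, sign-symmetric rows and columns and diverging stable rank, and need not produce a Gaussian limit. Under stability and non-degeneracy assumptions, the edge is given by $\inf_{0<\theta\le2}r(\theta)^{1/\theta}=1$, where $r(\theta)$ is the spectral radius of an explicit integral operator on an interval. For orthogonal, low-rank and block-sparse tanh networks, this proves that the Gaussian prediction stays exact at infinite depth, however slowly the rank or block size diverges. At fixed block size the phase diagram is different. With biases bounded away from zero the chaotic phase is bounded, and large weights make gradients vanish although the mean-square criterion predicts that they explode.

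## 1 Introduction

Gradients in a deep random network typically grow or decay exponentially with depth. The boundary between the two behaviours is the Edge of Chaos (EoC). Poole et al. (2016) and Schoenholz et al. (2017) located it by treating the preactivations as Gaussian. Their criterion is $\chi=1$, where
$$\chi=\sigma^2\,\mathbb E\,\phi'(\sqrt{q^*}\xi)^2 .$$
Here $\xi$ is standard Gaussian and $q^*$ is the fixed point of $V(q)=\sigma_b^2+\sigma^2\mathbb E\phi(\sqrt q\xi)^2$.

Nait Saada, Naderi and Tanner (2024) extended the Gaussian Process analysis of Matthews et al. (2018) to a class of exchangeable weights, called Pseudo-iid, which contains low-rank and structured sparse matrices. One of their main purposes was to tune such networks at criticality. In this paper we find the EoC of exchangeable networks with no upper restriction on depth, both inside and outside the Gaussian regime.

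**Why is a fixed-depth limit not enough?** The EoC concerns the limit of large depth, whereas the Gaussian Process arises by sending the width to infinity first. In a very deep network, a perturbation has time to concentrate on a few neurons or to align with the signal. Averaging over neurons is then no longer justified. Our formula shows when this changes the answer and by how much.

### 1.1 Related work

Lyapunov exponents of large random matrices with rotation invariance or independent entries were studied by Cohen and Newman (1984) and Isopi and Newman (1992). Hanin and Nica (2020) reduced ReLU Jacobians to products of independent matrices. Kogler et al. (2026) computed finite-width exponents for leaky ReLU networks with Gaussian or orthogonal weights. For the same two ensembles, Caesar (2026) derived the finite-width shift of the EoC by an expansion in inverse width. Nait Saada and Tanner (2023) computed the low-rank EoC under a Gaussian assumption.

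Minimization over fractional moments comes from polymers on trees (Derrida and Spohn, 1988; Derrida et al., 1993). Cook and Derrida (1990) used it to predict the top exponent of *linear* sparse products. The closest nonlinear work we know is arXiv:2612.46779, which uses fractional path moments on the limiting tree for heavy-tailed Lévy weights, where the operator has rank one.

In our setting the entries of a matrix are dependent, there is no rotation invariance, and the Jacobian factors are coupled through the forward pass. We borrow the splitting technique of Nummelin (1978) and the covering argument of Katznelson and Weiss (1982).

### 1.2 Organization of the paper

Section 2 defines the weight distributions and states Theorem 1. Section 3 applies it to the usual initializations, and Section 4 discusses its limits. Appendix A proves the theorem, using lemmas collected in Appendix B. Appendix C proves the statements of Section 3.

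## 2 The Edge of Chaos in the exchangeable regime

Consider a network of width $n$,
$$h^\ell=W^\ell z^{\ell-1}+b^\ell,\qquad z^\ell=\phi(h^\ell).$$
The $W^\ell$ are independent copies of an $n\times n$ matrix $W=W[n]$. The biases are independent $\mathcal N(0,\sigma_b^2)$ variables with $\sigma_b>0$. The activation $\phi:\mathbb R\to[-1,1]$ has a Lipschitz derivative, $I$ is the closure of its range, and $z^0\in I^n$ is arbitrary. The Jacobian is
$$J_L=D^LW^L\cdots D^1W^1,\qquad D^\ell=\operatorname{diag}\phi'(h^\ell).$$
Unmarked norms are Euclidean or operator norms.

For fixed $n$, the biases make $(z^\ell)$ a Doeblin chain. Under its unique stationary law, $L^{-1}\log\|J_L\|$ converges almost surely to a constant $\lambda_n$ (Furstenberg and Kesten, 1960). The network is *ordered* if $\lambda_n<0$ and *chaotic* if $\lambda_n>0$.

The *shape* of a vector is its norm, followed by its absolute entries in decreasing order. Any coordinatewise limit of shapes has entries $a_1\ge a_2\ge\dots\ge0$ and squared norm $\sum_ka_k^2+s^2$ for some $s\ge0$. Thus $a$ records the large weights and $s^2$ the energy of the small ones.

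**Definition 1 (Sign-exchangeable weights).** We say that $W$ is sign-exchangeable with (possibly random) profile $(a,s)$ if, for some constant $K$,

1. its law is invariant under permutations and sign changes of rows, and of columns;
2. $\mathbb E\|W_{1\cdot}\|^8+\mathbb E\|W_{\cdot1}\|^8\le K$;
3. $\mathbb E\langle W_{1\cdot},W_{2\cdot}\rangle^2\to0$;
4. the shapes of its first two rows converge in law to two independent copies of $(a,s)$.

It is *diffuse* if $\mathbb P(s>0)>0$. It is *sparse* if every row has at most $K$ nonzero entries and $\mathbb E\,\#\{k:a_k>0\}>1$.

Given the first two conditions, the third is equivalent to $\|W\|^2/n\to0$ in probability. No bound on the operator norm is required. Diffuse matrices may also have large entries, as in a sum of sparse and low-rank matrices.

### 2.1 The transfer operators

Let $\mu$ be a probability measure on $I$. Take $Z_k\sim\mu$, uniform signs $\epsilon_k$, a standard Gaussian $\xi$, a bias $b$ and the profile $(a,s)$, all independent. The limiting preactivation is
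$$H=\sum_ka_k\epsilon_kZ_k+s\,(\mathbb EZ_1^2)^{1/2}\xi+b .$$
Write $\Psi\mu$ for the law of $\phi(H)$. We make two assumptions.

- **(A)** $\Psi$ has a fixed point $\mu^*$, and $\Psi^\ell\mu\to\mu^*$ weakly, uniformly in $\mu$.
- **(B)** $\mathbb E\log^2\|J_1u\|\le K$ for all $n$, all $z^0\in I^n$ and all unit vectors $u$.

The first generalizes convergence to $q^*$. The second prevents a single layer from annihilating a perturbation.

From now on take $\mu=\mu^*$, and let $H_k(z)$ be $H$ with $Z_k$ replaced by $z$. For a function $F(x,h)$ of a weight size and a preactivation, put
$$\langle F\rangle_z=\mathbb E\Big[\sum_ka_k^2F(a_k,H_k(z))+s^2F(0,H)\Big].$$

**Definition 2 (Growth rates).** For $\theta\in(0,2]$, let $r(\theta)$ be the spectral radius on $C(I)$ of
$$T_\theta G(z)=\big\langle x^{\theta-2}|\phi'(h)|^\theta G(\phi(h))\big\rangle_z ,$$
where terms with $a_k=0$ are omitted. In the diffuse case set $r(\theta)=\infty$ for $\theta<2$. Define
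$$\rho=\inf_{0<\theta\le2}r(\theta)^{1/\theta}.$$
Let $\kappa$ be the spectral radius, on Lipschitz functions on $I$, of
$$\mathcal MG(z)=\int_0^z\big\langle(\phi'\cdot G\circ\phi)'(h)\big\rangle_t\,dt .$$

The operator $\mathcal M$ is the adjoint linearization of $\Psi$. Hence $\kappa<1$ expresses linear stability of the forward fixed point.

### 2.2 The main result

**Theorem 1 (EoC at unbounded depth).** *Let $W$ be sign-exchangeable, either diffuse or sparse, and assume (A) and (B). Let $n\to\infty$ and $L/\log n\to\infty$, with no upper bound on $L$. For every $\varepsilon>0$, uniformly in $z^0$,*
$$\mathbb P\Big(\rho-\varepsilon\le\|J_L\|^{1/L}\le\max(\rho,\kappa)+\varepsilon\Big)\to1. \tag{1}$$
*All limit points of $e^{\lambda_n}$ lie in $[\rho,\max(\rho,\kappa)]$. In particular:*

- *If $\rho\ge\kappa$, then $\lambda_n\to\log\rho$.*
- *If $\kappa<1$, then wide networks are chaotic when $\rho>1$ and ordered when $\rho<1$.*

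To interpret the formula, expand $J_L$ as a sum over paths. The expected sum of the $\theta$-th powers of the path weights grows like $r(\theta)^L$, so the usual mean-square criterion is $r(2)=1$. When the infimum is attained below $2$, the mean square is carried by paths too rare to occur in a typical network of depth $L\gg\log n$.

## 3 The criterion in practice

### 3.1 Examples of sign-exchangeable distributions

For $\phi=\tanh$, assumption (B) follows from
$$\mathbb E\exp(\|W_{1\cdot}\|^2/K)\le K,\qquad \sup_{\|u\|=1}\mathbb E\log^2\|Wu\|\le K. \tag{2}$$

**Pseudo-iid weights.** Every Pseudo-iid matrix with parameter $\sigma^2$ that is also invariant under sign changes has profile $(0,\sigma)$. A Haar orthogonal matrix multiplied by $\sigma$ is an example, and it satisfies (2).

**Low-rank weights.** Let $W=\sigma k^{-1/2}CP$, where $C$ is a uniform $n\times k$ orthonormal frame and $P$ is an independent $k\times n$ standard Gaussian matrix. Then (2) holds. If $k\to\infty$ at any rate, the profile is $(0,\sigma)$.

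**Structured sparse weights.** Take a block-diagonal matrix with $k\times k$ blocks of independent $\mathcal N(0,\sigma^2/k)$ entries, and permute its rows and columns at random. Again (2) holds. If $k\to\infty$ at any rate, the profile is $(0,\sigma)$. If $k\ge2$ is fixed, the matrix is sparse.

### 3.2 Implications for initialization

**Corollary 1 (The Gaussian edge holds at infinite depth).** *For the profile $(0,\sigma)$, under (A), we have $\rho=\sqrt\chi$ and $\kappa=|V'(q^*)|$. If $\phi=\tanh$ and (2) holds, then (A) and (B) hold and*
$$\lambda_n\to\tfrac12\log\chi\qquad\text{for all }\sigma,\sigma_b>0.$$

Thus a tanh network of rank or block size $\log\log n$ has the same limiting exponent as a dense one. Bounded fan-in behaves differently.

**Corollary 2 (A bounded chaotic phase).** *Let $\phi=\tanh$ and take Gaussian blocks of fixed size $k\ge2$. Then (A) and (B) hold and $\kappa\le\sigma^2/(\sigma^2+\sigma_b^2)$, so the EoC is given by $\rho=1$. Moreover:*

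1. *For every $\sigma_0>0$, we have $\rho\to0$ as $\sigma+\sigma_b\to\infty$ with $\sigma_b\ge\sigma_0$. The chaotic phase in this region is therefore bounded.*
2. *For fixed $\sigma_b$, both $\chi$ and $r(2)$ tend to infinity as $\sigma\to\infty$.*
3. *At each $(\sigma,\sigma_b)$ with $\chi\ne1$, the sign of $\rho-1$ is that of $\chi-1$ for all large $k$.*

For large fixed $k$, increasing the weight variance thus takes the network from order to chaos and back to order. Neither mean-square criterion detects the return.

**Leaky ReLU.** The proof also covers $\phi(x)=\max(x,\alpha x)$ with $0<\alpha\le1$. Under (2), $\lambda_n\to\log\rho$, with
$$\rho=\inf_{0<\theta\le2}\Big(\tfrac{1+\alpha^\theta}2\,\mathbb E\sum_ka_k^\theta\Big)^{1/\theta}\ \text{(sparse)},\qquad \rho^2=\tfrac{1+\alpha^2}2\,\mathbb E\Big[\sum_ka_k^2+s^2\Big]\ \text{(diffuse)}. \tag{3}$$
Here the operators reduce to numbers. At $\alpha=1$ the first expression agrees with that of Cook and Derrida for symmetric weights.

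## 4 Conclusion

We located the EoC of nonlinear exchangeable networks at unbounded depth. It depends on the weights only through the limiting shape of one row. It is the Gaussian edge when rows have equal norms and no large entries, and can be qualitatively different otherwise.

We assumed sign symmetry, which the Pseudo-iid definition does not require. When $\kappa>\rho$ we only bound the exponent, although this does not affect the edge if $\kappa<1$. Assumption (B) excludes the plain ReLU, whose Jacobian at fixed width is eventually zero. Finite perturbations and convolutional networks remain to be treated.

## A Proof of Theorem 1

Write $d=\phi'$. We only use that $\phi$ and $d$ are bounded and Lipschitz, and never the relation between them. By (B), $d\ne0$ almost everywhere, since otherwise $D=0$ with positive probability. One layer maps $(z,u)$ to
$$z'=\phi(h),\qquad u'=DWu,\qquad\text{where } h=Wz+b.$$
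Constants $c,C>0$ do not depend on $n$.

### A.1 Step 1: Typical states and transversal vectors

A sequence $z=z[n]\in I^n$ is *typical* if its empirical laws $\operatorname{emp}(z)$ converge to $\mu^*$. An asymptotic statement valid for all deterministic typical sequences holds uniformly, up to any prescribed error, once $n$ is large and $\operatorname{emp}(z)$ is close to $\mu^*$. By conditioning, it also applies to random sequences that satisfy its hypotheses in probability. We use this throughout.

By Lemma 2(a), if $\operatorname{emp}(z^0)\to\mu$, then $\operatorname{emp}(z^t)\to\Psi^t\mu$ in probability for each fixed $t$. In particular, layers preserve typicality. Given an open neighbourhood $U$ of $\mu^*$, choose $t_0$ with $\Psi^{t_0}\mu\in U$ for all $\mu$. Compactness and the Markov property give
$$\sup_{t\ge t_0}\ \sup_{z^0}\ \mathbb P\big(\operatorname{emp}(z^t)\notin U\big)\to0. \tag{4}$$

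For $\theta\in(1,2]$, define the overlap of $u$ with the signal by
$$m_\theta(z,u)=n^{1/\theta-1}\sup_{\|G\|_{\rm Lip}\le1}\Big|\sum_ju_jG(z_j)\Big|\ \le\ \|u\|_\theta,$$
where $\|G\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant. A sequence $u$ is *$\theta$-transversal* if $\|u\|_\theta$ is bounded and $m_\theta(z,u)\to0$. We omit $\theta$ when it equals $2$.

The support of $\mu^*$ is $I$, because $H$ has a positive density. Given $\eta>0$, cut $I$ into finitely many *cells* of length at most $\eta$ and positive $\mu^*$-mass, avoiding atoms as cut points. For typical $z$, each cell contains at least $c_\eta n$ of the $z_j$.

Let $\hat z$ round each $z_j$ to a fixed point of its cell. Let $u^\parallel$ average $u$ over each cell, and put $u^\perp=u-u^\parallel$. Approximating cell indicators by Lipschitz functions and using Hölder's inequality gives
$$u\text{ is $\theta$-transversal}\ \Longrightarrow\ \|u^\parallel\|_\theta\to0. \tag{5}$$

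### A.2 Step 2: Construction of a test function

Steps 2–5 prove the lower bound. Fix $0<\rho_1<\rho$. Choose continuous cutoffs $\zeta_\tau(x,h)\in[0,1]$ that vanish unless $x\le1/\tau$ and $|d(h)|\ge\tau$, and that increase to $\mathbf 1_{d(h)\ne0}$ as $\tau\downarrow0$. For $\theta\in[0,2]$ put
$$F_{\theta,\tau}(x,h)=(x\vee\tau)^{\theta-2}|d(h)|^\theta\zeta_\tau(x,h),\qquad T_{\theta,\tau}G(z)=\langle F_{\theta,\tau}\cdot G\circ\phi\rangle_z .$$

Each $\theta\in[0,2]$ admits a positive Lipschitz $G$ with $\lim_{\tau\downarrow0}T_{\theta,\tau}G>\rho_1^\theta G$ on $I$. If $\theta>0$ and $r(\theta)<\infty$, take the eigenfunction of Lemma 3. Otherwise take $G=1$. The limit is then infinite in the diffuse case, and equals $\mathbb E\#\{k:a_k>0\}>1$ in the sparse case with $\theta=0$.

By monotonicity and compactness of $I$, the strict inequality already holds for some $\tau>0$. It persists for nearby $\theta$ and smaller $\tau$. A Lipschitz partition of unity on $[0,2]$ therefore gives $\tau,\gamma>0$ and a positive, jointly Lipschitz function $G_\theta(z)$ with
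$$T_{\theta,\tau}G_\theta\ge(1+3\gamma)\rho_1^\theta G_\theta\qquad\text{for all }\theta\in[0,2]. \tag{6}$$

For small $\beta>0$, let $\theta(x)=(2-\beta\log_+|x|)_+$. Define an even function $\psi$ by $\psi(x)=x^2$ on $[-1,1]$ and $\mathrm d\log\psi/\mathrm d\log|x|=\theta(x)$. Set
$$f(z,x)=\psi(x)\,G_{\theta(x)}(z).$$
Both $\psi$ and $f$ are comparable to $\min(1,x^2)$.

We claim that, for $\beta$ small enough, all real $w,x,h$, and $\theta=\theta(x)$,
$$f\Big(\phi(h),\frac{d(h)wx}{\rho_1}\Big)\ge\frac{1+2\gamma}{1+3\gamma}\,\psi(x)\,\rho_1^{-\theta}\,w^2F_{\theta,\tau}(|w|,h)\,G_\theta(\phi(h)). \tag{7}$$
When the cutoff is nonzero, $y=|d(h)|(|w|\vee\tau)/\rho_1$ lies in a compact subset of $(0,\infty)$ independent of $\beta$. Hence $\theta(yx)=\theta+O(\beta)$ and $\psi(yx)=e^{O(\beta)}y^\theta\psi(x)$. This proves (7) for $|w|\ge\tau$, with a factor $e^{-O(\beta)}$ in place of the fraction.

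As a function of $t=\log|x|$, the quantity $\log(f/x^2)$ has derivative at most $\beta(C-t)$ on $[0,2/\beta]$, and at most $0$ elsewhere. Its total increase is thus $O(\beta)$. So $f(z,cx)\ge e^{-O(\beta)}c^2f(z,x)$ for $0\le c\le1$, which handles $|w|<\tau$. Fix $\beta$ for which (7) holds.

### A.3 Step 3: Growth through one layer

Let $\Phi(z,u)=\sum_jf(z_j,u_j)$. Suppose that $z$ is typical, $u$ is transversal, and $\Phi=\Phi(z,u)$ is bounded away from zero. We show that
$$\mathbb P\big(\Phi(z',u'/\rho_1)\ge(1+\gamma)\Phi\big)\ge(1+C_0/\Phi)^{-1}-o(1), \tag{8}$$
with $C_0$ independent of the sequence $(z,u)$.

Put $x_{ij}=W_{ij}u_j$. First we prove that
$$\Phi(z',u'/\rho_1)-\sum_{i,j}f\big(z_i',d(h_i)x_{ij}/\rho_1\big)\to0\quad\text{in probability}. \tag{9}$$
Write $f(z,x)=G_2(z)x^2+e(z,x)$, where $e$ is continuous and vanishes for $|x|\le1$. Lemma 4(b) gives (9) for the quadratic part.

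For the part $e$, remove from each row $(x_{ij})_j$ one term of largest modulus. The square of the sum of squares of the remaining terms is at most $\sum_{j\ne j'}x_{ij}^2x_{ij'}^2$, and Lemma 1 gives
$$\mathbb E\sum_i\sum_{j\ne j'}x_{ij}^2x_{ij'}^2=O(1/n).$$
By Khintchine's inequality for the column signs, the remaining terms and their sum therefore tend to zero in probability, uniformly in $i$. Since $\sum_{ij}x_{ij}^2$ is tight, only a tight number of rows contribute to $e$, each with a tight argument. Continuity of $e$ proves (9).

By (7), the double sum in (9) is at least
$$Y=\frac{1+2\gamma}{1+3\gamma}\sum_j\psi(u_j)\rho_1^{-\theta_j}\,S_j\big(F_{\theta_j,\tau}\cdot G_{\theta_j}\circ\phi\big),\qquad\theta_j=\theta(u_j),$$
with $S_j$ as in Lemma 2. The functions inside $S_j$ form a compact family in supremum norm, so Lemma 2(b) applies uniformly in the indices. Also $\sum_j\psi(u_j)$ is bounded and $\mathbb ES_j^2\le C$. Together with (6), this gives
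$$\mathbb EY\ge(1+2\gamma)\Phi-o(1),\qquad \operatorname{Var}Y\le C\sum_j\psi(u_j)^2+o(1)\le C'\Phi+o(1).$$
Cantelli's inequality, with deviation $\gamma\Phi/2$, yields (8).

### A.4 Step 4: Growth from an arbitrary direction

We show that there is $c_*>0$ such that, for every $R\ge1$, typical $z^0$ and unit vectors $u$,
$$\liminf_n\mathbb P\big(\|J_Ru\|\ge c_*\rho_1^R\big)\ge c_*. \tag{10}$$

Completing the square gives the inequality of measures
$$\mathcal N(y,\sigma_b^2)\ge p(y)\,\mathcal N(0,\sigma_b^2/2),\qquad p(y)=2^{-1/2}e^{-y^2/\sigma_b^2}.$$
In the first layer put $y=Wz^0$ and $v=Wu$. Given $W$, mark each neuron independently with probability $p(y_i)$. Draw $h_i$ from $\mathcal N(0,\sigma_b^2/2)$ if $i$ is marked, and from the residual law otherwise. This generates the correct law of the layer.

Since $p$ is even, the signs of the marked rows remain independent and uniform given everything else, including $h$. Split $Dv=u^{\rm m}+u^{\rm r}$ into its marked and unmarked coordinates. For each bounded $G$, the sum $n^{-1/2}\sum_iu_i^{\rm m}G(z_i^1)$ is conditionally centered, with variance at most $C\|v\|^2/n$. The unit Lipschitz ball is compact in supremum norm, so $u^{\rm m}$ is transversal in probability.

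By Lemma 1, the measure $\mathbb E\sum_iv_i^2\delta_{y_i}$ has mass bounded below and bounded second moment. Jensen's inequality gives
$$\mathbb E\|u^{\rm m}\|^2=c\,\mathbb E\sum_ip(y_i)v_i^2\ge c'.$$
Also $\mathbb E\|u^{\rm m}\|^4\le C$. By the Paley–Zygmund inequality, $\Phi(z^1,u^{\rm m})\ge c_1$ with probability at least $c_1$, for some $c_1>0$.

Let $J'$ be the Jacobian of the next $R-1$ layers. These layers preserve transversality by Lemma 4(a), so (8) applies to each of them. All of them succeed with conditional probability at least
$$\prod_{t\ge0}\big(1+C_0c_1^{-1}(1+\gamma)^{-t}\big)^{-1}-o(1).$$
The product is positive and independent of $R$. On this event $\|J'u^{\rm m}\|\ge c\rho_1^R$.

Finally, reversing all marked signs preserves the law, fixes $J'$ and $u^{\rm r}$, and negates $u^{\rm m}$. One of the two vectors $J'(u^{\rm r}\pm u^{\rm m})$ has norm at least $\|J'u^{\rm m}\|$. This proves (10), at the cost of a factor $1/2$.

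### A.5 Step 5: From fixed depth to unbounded depth

Fix $0<\rho_2<\rho_1$ and a unit vector $u$, and set
$$X_t=\log\frac{\|J_{t+1}u\|}{\|J_tu\|}-\log\rho_2 .$$
By (B), $\mathbb EX_t^2\le C$. Given $\varepsilon>0$, take $M$ with $(1-c_*/2)^M\le\varepsilon$, and integers $0=R_0<\dots<R_M$ to be chosen. Call $t$ *good* if $X_t+\dots+X_{t+R_i-1}\ge0$ for some $1\le i\le M$.

Let $E_i$ be the event that the norm grows by a factor of at least $c_*\rho_1^{R_i-R_{i-1}}$ between times $t+R_{i-1}$ and $t+R_i$. On $E_i$, the sum above is at least
$$\log c_*+(R_i-R_{i-1})\log\frac{\rho_1}{\rho_2}-\sum_{t\le t'<t+R_{i-1}}|X_{t'}|.$$
By Markov's inequality we can choose the $R_i$ successively, independently of $n$ and $t$, so that this expression is negative with probability at most $\varepsilon/M$.

By (10), $E_i$ has conditional probability at least $c_*/2$ whenever $n$ is large and the state at its start lies in a suitable neighbourhood $U$. Using (4), we obtain $\mathbb P(t\text{ is not good})\le3\varepsilon$ for all $t\ge t_0$ and large $n$.

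Now traverse $[0,L)$ from left to right. At a good time $t\le L-R_M$, jump over an interval with nonnegative sum. At any other time, advance one step and lose at most $|X_t|$. By Cauchy–Schwarz,
$$\mathbb E\Big(\sum_{t<L}X_t\Big)_-\le C\big(\sqrt\varepsilon\,L+t_0+R_M\big).$$
Since $\varepsilon$ and $\rho_2<\rho$ are arbitrary, the lower bound in (1) follows.

### A.6 Step 6: Upper bound for transversal vectors

Fix $\bar\rho>\max(\rho,\kappa)$ and $\theta$ with $r:=r(\theta)<\bar\rho^{\,\theta}$. Then either $\theta=2$ or $W$ is sparse. Let $\Gamma$ be the eigenfunction of Lemma 3, and put $N(z,u)=\sum_j\Gamma(z_j)|u_j|^\theta$. For typical $z$, Lemma 2(b) gives, uniformly in $u$,
$$\mathbb E\sum_{i,j}\Gamma(z_i')\,|d(h_i)W_{ij}u_j|^\theta=(r+o(1))\,N(z,u). \tag{11}$$
When $\theta<2$, first truncate $x^{\theta-2}$ at a small $x=\delta$. By sparsity, the relative error is $O(\delta^\theta)$.

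For $\theta>1$ we claim that, for typical $z^0$ and $\theta$-transversal $u$ with $\|u\|_\theta\le1$,
$$\limsup_n\mathbb E\|J_Ru\|_\theta^\theta\le C_1r^R, \tag{12}$$
with $C_1$ independent of $R$. For $\theta=2$, iterate (11) and Lemma 4. The fourth moment bound of Lemma 1 supplies uniform integrability.

Now let $1<\theta<2$. We first treat coordinate vectors. If $u$ has at most $\sqrt n$ nonzero entries, the rows of $W$ that meet its support twice contribute $O(n^{-1/2})\|u\|_\theta^\theta$ to $\mathbb E\|Wu\|_\theta^\theta$. For such $u$, (11) gives $\mathbb EN(z',u')\le(r+o(1))N(z,u)$.

The support of $J_te_j$ has expected size at most $K^t$. The event that it exceeds $\sqrt n$ contributes $o(1)$, by Hölder's inequality, the fourth moment bound, and $\|v\|_\theta^\theta\le|\operatorname{supp}v|^{1-\theta/2}\|v\|^\theta$. Hence
$$\limsup_n\max_j\mathbb E\|J_Re_j\|_\theta^\theta\le Cr^R. \tag{13}$$

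For general $u$, relabel $(z^0,u)$ by an independent uniform permutation $\pi$. This does not change the law of $J_Ru$. Given the weights and biases, output neuron $1$ depends on a set $P$ of at most $K^R$ input positions, and
$$\mathbb E\|J_Ru\|_\theta^\theta=n\,\mathbb E\Big|\sum_{k\in P}c_k\big(z^0_{\pi(P)}\big)\,u_{\pi(k)}\Big|^\theta .$$
Here $c_k$ is the entry $(J_R)_{1k}$, viewed as a function of the inputs. These functions are bounded by a sum of at most $K^R$ products of weights, whose second moment is bounded uniformly in $n$. Their Lipschitz constants are tight. Neither bound depends on $\pi$.

Make three replacements.

- Sample the $\pi(k)$, $k\in P$, independently. This costs a factor $1+o(1)$.
- Replace $u$ by $u^\perp$. This costs $o(1)$ by (5).
- Replace $z^0$ by $\hat z^0$. The error tends to zero with $\eta$, uniformly in $n$.

Given the weights, the biases and the cells of the sampled indices, the variables $u^\perp_{\pi(k)}$ are now independent and centered. The von Bahr–Esseen inequality states that $\mathbb E|\sum Y_k|^\theta\le2\sum\mathbb E|Y_k|^\theta$ for independent centered $Y_k$ and $1\le\theta\le2$.

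Apply it, then undo the rounding and the independent sampling. For the latter, note that a repeated index has probability $O(1/n)$ given any one $\pi(k)$. Up to the errors above, we obtain the bound
$$2\sum_j|u_j^\perp|^\theta\,\mathbb E\|J_Re_j\|_\theta^\theta .$$
Use (13) and let $\eta\to0$ to get (12).

### A.7 Step 7: Conclusion

We construct $R\ge1$, $p\in(0,1]$ and a function $\mathcal V(z,u)$ comparable to $\|u\|_\theta^p$, such that for large $n$
$$\mathbb E\,\mathcal V(z^R,J_Ru)\le\bar\rho^{\,pR}\,\mathcal V(z^0,u) \tag{14}$$
whenever $\operatorname{emp}(z^0)$ lies in a neighbourhood $U$ of $\mu^*$.

If $\theta\le1$, take $R=1$, $p=\theta$ and $\mathcal V=N$. Then (14) follows from (11) and subadditivity of $|x|^\theta$.

If $\theta>1$, take $p=1$. Choose $R$ such that $(C_1r^R)^{1/\theta}$ and $\|\mathcal M^R\|$ are both smaller than $\bar\rho^{\,R}/2$. By (12), there are $U$ and $\delta>0$ such that $\mathbb E\|J_Ru\|_\theta\le\bar\rho^{\,R}\|u\|_\theta/2$ whenever $m_\theta(z^0,u)\le\delta\|u\|_\theta$. Lemma 1 always gives $\mathbb E\|J_Ru\|_\theta\le C_R\|u\|_\theta$. With $A=C_R/\delta$, every $u$ therefore satisfies
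$$\mathbb E\|J_Ru\|_\theta\le\tfrac12\bar\rho^{\,R}\|u\|_\theta+A\,m_\theta(z^0,u).$$
By Lemma 4(a), after shrinking $U$, (14) holds for
$$\mathcal V=\|u\|_\theta+2A\bar\rho^{\,-R}m_\theta(z,u).$$

Outside $U$, (14) holds with an extra factor $C\ge1$. Let $B_m$ count the $i<m$ with $\operatorname{emp}(z^{iR})\notin U$. Then
$$\bar\rho^{\,-pmR}\,C^{-B_m}\sum_j\mathcal V(z^{mR},J_{mR}e_j)$$
is a nonnegative supermartingale with initial value $O(n)$. We have $\|J\|^p\le\sum_j\|Je_j\|_\theta^p$, and fewer than $R$ additional layers cost a bounded factor in mean. Markov's inequality gives
$$\log\|J_L\|\le L\log\bar\rho+C B_{\lfloor L/R\rfloor}+C\log n+O_{\mathbb P}(1).$$
By (4), $\mathbb EB_{\lfloor L/R\rfloor}=o(L)$. This proves (1).

Finally, start from the stationary law and choose $L_n\ge n$ so large that $\|J_{L_n}\|^{1/L_n}-e^{\lambda_n}\to0$ in probability. The statements about $\lambda_n$ follow from (1). ∎

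## B Lemmas used in the proof of Theorem 1

**Lemma 1 (Moments).** *For $x,u\in\mathbb R^n$ and $p\in\{1,2\}$,*
$$\mathbb E\|Wu\|^2=\|u\|^2\,\mathbb E\|W_{1\cdot}\|^2,\qquad \mathbb E\|Wu\|^4\le C\|u\|^4,$$
$$\mathbb EW_{11}^2W_{12}^2+\mathbb EW_{11}^2W_{21}^2\le Cn^{-2},\qquad \mathbb E\|WW^\top\|_F^2=o(n^2),$$
$$\mathbb E\sum_i|(Wx)_i|^p\Big[(Wu)_i^2+\sum_jW_{ij}^2u_j^2\Big]\le C\|x\|_\infty^p\|u\|^2 .$$
*In the sparse case, also $\mathbb E\|Wu\|_\theta^\theta\le C\|u\|_\theta^\theta$ for $0<\theta\le2$.*

*Proof.* The first line follows by averaging over column signs and using exchangeability. For the second, expand the fourth powers of a row norm and a column norm, and use condition 3.

For the third line, Cauchy–Schwarz and Khintchine's inequality bound the sign average of the $i$-th term by $C\|x\|_\infty^p\|W_{i\cdot}\|^p\sum_jW_{ij}^2u_j^2$. Exchangeability gives $\mathbb E\sum_i\|W_{i\cdot}\|^pW_{ij}^2=\mathbb E\|W_{1\cdot}\|^{p+2}$. The last claim follows from $|(Wu)_i|^\theta\le K\sum_j|W_{ij}u_j|^\theta$. ∎

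**Lemma 2 (One layer).** *Let $z\in[-1,1]^n$ be deterministic with $\operatorname{emp}(z)\to\mu$.*

*(a) The pair $(h_1,h_2)$ converges to two independent copies of $H$. Hence $\operatorname{emp}(z')\to\Psi\mu$ in probability. If $\|x\|_\infty$ is bounded and $\operatorname{emp}(z,x)$ converges, then the pairs $(h_i,(Wx)_i)$, $i=1,2$, also have independent limits.*

*(b) Let $\mu=\mu^*$, and let $j\ne j'$ be indices with $z_j\to t$ and $z_{j'}\to t'$. Put $S_j(F)=\sum_iW_{ij}^2F(|W_{ij}|,h_i)$. If $F_1,F_2$ are bounded and $\mathbb EF_i(x,y+b)$ is continuous in $(x,y)$, then*
$$\mathbb ES_j(F_1)\to\langle F_1\rangle_t,\qquad \mathbb ES_j(F_1)S_{j'}(F_2)\to\langle F_1\rangle_t\langle F_2\rangle_{t'}.$$

*Proof.* By invariance, we can write
$$h_1-b_1=\sum_k\alpha_k\epsilon_kz_{\pi(k)},\qquad h_2-b_2=\sum_k\alpha_k'\epsilon_kz_{\pi(k)}.$$
Here $(\alpha,\alpha')$ has the law of two rows, and the signs $\epsilon$ and permutation $\pi$ are independent and uniform. By Skorokhod representation and Lemma 1, assume that almost surely the shapes converge, $\langle\alpha,\alpha'\rangle\to0$, and $\sum_k\alpha_k^2\alpha_k'^2\to0$. Condition on the rows.

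Choose $M_n\to\infty$ so slowly that $M_n^2=o(n)$, that $M_n^2\sum_k\alpha_k^2\alpha_k'^2\to0$, and that the $2M_n$ largest absolute entries of each row converge in $\ell^2$. Let $P$ consist of the positions of the $M_n$ largest entries of either row.

At each position in $P$, replace the smaller of the two entries by zero. This changes the rows by $o(1)$ in norm and makes their supports in $P$ disjoint. The values $z_{\pi(k)}$, $k\in P$, are asymptotically independent with law $\mu$. The sums over $P$ therefore converge to independent series of the form $\sum_k a_k\epsilon_kZ_k$.

Outside $P$ all entries tend to zero uniformly, so Lindeberg's theorem applies given $\pi$. The covariance entries are $\sum_{k\notin P}c_kz_{\pi(k)}^2$, with $c_k=\alpha_k^2$, $\alpha_k'^2$ or $\alpha_k\alpha_k'$. Their variances are at most $2\sum_{k\notin P}c_k^2\to0$. Their means tend to $s^2\mathbb EZ_1^2$, $s'^2\mathbb EZ_1^2$ and $0$ respectively.

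The two limiting profiles are independent, which proves the first claim of (a). Row exchangeability turns it into convergence of the empirical law. The same argument applies to the vectors $(z_j,x_j)$.

For (b), exchangeability gives
$$\mathbb ES_j(F_1)=\mathbb E\sum_k\alpha_k^2\,\mathbb E\big[F_1(|\alpha_k|,h_1)\mid\alpha,\pi(k)=j\big].$$
In the argument above, this conditioning replaces the $k$-th sampled value by $z_j$ and has no other effect in the limit. The largest entries give the sum in $\langle F_1\rangle_t$, and the others give its $s^2$ term.

In $\mathbb ES_jS_{j'}$, terms from a common row contribute $O(1/n)$. The others give
$$\mathbb E\sum_{k\ne k'}\alpha_k^2\alpha_{k'}'^2\,\mathbb E\big[F_1(|\alpha_k|,h_1)F_2(|\alpha'_{k'}|,h_2)\mid\alpha,\alpha',\pi(k)=j,\pi(k')=j'\big].$$
Since $\sum_k\alpha_k^2\alpha_k'^2\to0$, all but $o(1)$ of the weight lies on pairs for which $\alpha_k'$ and $\alpha_{k'}$ tend to zero. Each conditioning then affects only its own row, and the limit factorizes. Condition 2 supplies uniform integrability. ∎

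**Lemma 3 (Eigenfunction).** *If $\theta=2$ or $W$ is sparse, there is a strictly positive Lipschitz $\Gamma$ with $T_\theta\Gamma=r(\theta)\Gamma$.*

*Proof.* Shifting the Gaussian bias shows that $T_\theta G$ has Lipschitz constant at most $C\|G\|_\infty\mathbb E\sum_ka_k^{\theta+1}$. Thus $T_\theta$ is compact. Also $r(\theta)\ge\min T_\theta1>0$.

The Krein–Rutman theorem states that a compact positive operator on $C(I)$ with positive spectral radius has a nonzero nonnegative eigenfunction for that radius. Here it is strictly positive, because the bias has a positive density and $d\ne0$ almost everywhere. ∎

**Lemma 4 (Overlaps and cross terms).** *Let $z=z^0$ be typical.*

*(a) Let $\theta=2$, or let $1<\theta<2$ and $W$ be sparse. If $\|u\|_\theta$ is bounded, then for fixed $R$,*
$$\mathbb E\,m_\theta(z^R,J_Ru)\le\|\mathcal M^R\|\,m_\theta(z,u)+o(1).$$

*(b) If $u$ is transversal and $g$ is bounded and Lipschitz, then*
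$$\sum_ig(h_i)\Big[(Wu)_i^2-\sum_jW_{ij}^2u_j^2\Big]\to0\quad\text{in }L^1 .$$

*Proof.* Suppose first that $\|u\|$ is bounded. Use the cells of Step 1 and put $\hat h=W\hat z+b$. Permuting columns of $W$ within cells preserves its law and leaves $\hat h$ unchanged. In the expressions below involving $\hat h$ and $u^\perp$, we may therefore replace $u^\perp$ by an independent uniform shuffle $x$ of it within cells.

If a monomial in $x$ of degree at most four involves $t$ distinct indices, then
$$|\mathbb E\,x_{j_1}\cdots x_{j_p}|\le C_\eta n^{-t}. \tag{15}$$
Indeed, within each cell the sum over distinct indices is a polynomial in the power sums of $u^\perp$. The first power sum vanishes and the others are bounded.

*(b)* By (5) and Lemma 1, replacing $u$ by $u^\perp$ and $h$ by $\hat h$ costs $C\eta+o(1)$ in $L^1$. What remains is $\sum_{j\ne j'}Q_{jj'}x_jx_{j'}$, where $Q=W^\top\operatorname{diag}(g(\hat h))W$.

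Expand its square and group the terms by their number of distinct indices. By (15) and Cauchy–Schwarz, its conditional second moment is at most
$$C_\eta\|Q\|_F^2/n^2\le C_\eta'\|WW^\top\|_F^2/n^2,$$
which tends to zero in mean. Let $\eta\to0$.

*(a)* Fix a Lipschitz $G$. Put $F=d\cdot G\circ\phi$ and $\Sigma(u)=n^{-1/2}\sum_iF(h_i)(Wu)_i$. We first show that $\Sigma(u)$ concentrates.

In $\Sigma(u^\perp)$, replacing $h$ by $\hat h$ costs $C\eta$ in $L^1$. By (15), the result has second moment at most $C_\eta\mathbb E\|W\|^2/n\to0$. The vector $\sqrt n\,u^\parallel$ has bounded entries. So Lemma 2(a), applied along subsequences, shows that $\Sigma(u^\parallel)$ concentrates in $L^1$ about its mean. Letting $\eta\to0$ gives $\mathbb E|\Sigma(u)-\mathbb E\Sigma(u)|\to0$.

To find the mean, regard $\mathbb E\sum_iW_{ij}F(h_i)$ as a function of $z_j$. It vanishes at $0$ by sign symmetry, and its derivative is $\mathbb ES_j(F')$. By Lemma 2(b), it equals $\mathcal MG(z_j)+o(1)$ uniformly in $j$. Iterating over $R$ layers,
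$$n^{-1/2}\sum_i(J_Ru)_iG(z_i^R)-n^{-1/2}\sum_ju_j\mathcal M^RG(z_j)\to0\quad\text{in }L^1 .$$
A finite net of the unit Lipschitz ball gives (a) for $\theta=2$.

For $\theta<2$, split the entries of $u$ at the level $t\,n^{-1/\theta}$. The small part, multiplied by $n^{1/\theta-1/2}$, has Euclidean norm at most $t$, so the previous case applies. The large part $v$ satisfies $n^{1/\theta-1}\|v\|_1\le Ct^{1-\theta}$, and $\mathbb E\|J_Rv\|_1\le C_R\|v\|_1$. Let $t\to\infty$. ∎

## C Proofs for Section 3

**Condition (2) implies (B) for tanh.** Let $\|u\|=1$, $v=Wu$ and $S=\sum_iv_i^2e^{c|h_i|}$. For small $c$, averaging over column signs as in Lemma 1 gives $\mathbb ES\le C$. At least half of $\|v\|^2$ lies on coordinates with $e^{c|h_i|}\le2S/\|v\|^2$. Since $e^{-2|h|}\le\phi'(h)\le1$,
$$\tfrac12\|v\|^2\big(\|v\|^2/2S\big)^{4/c}\le\|Dv\|^2\le\|v\|^2 .$$
Taking logarithms gives (B).

**The examples.** The eighth moment condition for Pseudo-iid matrices gives $\mathbb EW_{11}^8\le Kn^{-4}$. This implies condition 2, and that the largest entry of a row tends to zero. Their fourth order condition, with four equal row indices, gives $\|W_{1\cdot}\|^2\to\sigma^2$ in $L^2$. With row indices $(1,2,1,2)$, it gives condition 3.

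For the low-rank and block matrices and unit $u$, the variable $\|Wu\|^2/\sigma^2$ is a convex combination of squared standard Gaussians. Jensen's inequality gives the logarithmic bound in (2) and the column moments.

A row of the block matrix consists of $k$ independent Gaussians. A row of the low-rank matrix is $\sigma k^{-1/2}\|C_{1\cdot}\|$ times an independent standard Gaussian vector. The variable $n\|C_{1\cdot}\|^2/k$ is at most $n$, has mean one, and has moments bounded by those of a chi-square variable with $k$ degrees of freedom divided by $k$. These facts give the exponential bound and the profiles. In both models $\mathbb E\|W\|^2=o(n)$, which gives condition 3.

**Proof of Corollary 1.** For the profile $(0,\sigma)$, we have $H\sim\mathcal N(0,q^*)$, and both $T_2$ and $\mathcal M$ have rank at most one. Their ranges are spanned by $1$ and $z$, with eigenvalues $\chi$ and $\sigma^2\mathbb E(\phi\phi')'(H)=V'(q^*)$ respectively.

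For tanh, $V$ is increasing and $V(q)/q$ is strictly decreasing, which gives (A). Since $\phi'^2$ decreases in $|h|$, we have $\mathbb EH^2\phi'(H)^2\le q^*\mathbb E\phi'(H)^2$. Using also $\sigma^2\mathbb E\phi(H)^2\le q^*$, Cauchy–Schwarz gives
$$0\le V'(q^*)=\frac{\sigma^2}{q^*}\,\mathbb E\,H\phi(H)\phi'(H)\le\sqrt\chi .$$
So $\kappa\le\rho$, and Theorem 1 applies. ∎

**Proof of Corollary 2.** Put $\omega=\sigma^2/(\sigma^2+\sigma_b^2)$. Given the $Z_j$, the variable $H$ is centered Gaussian with variance
$$Q=\sigma_b^2+\frac{\sigma^2}k\sum_{j\le k}Z_j^2,\qquad\text{and}\qquad Q-\sigma_b^2\le\omega Q .$$
We use the inequality $0\le h\phi(h)\phi'(h)\le\phi(h)^2$.

*Assumption (A).* Write $Z_j=\phi(\sqrt{Q_j}\xi_j)$. The derivatives $\partial\log Q/\partial\log Q_j$ are nonnegative and sum to at most $\omega$. Couple two iterations of $\Psi$ through the same $\xi_j$. The essential supremum of the difference of their log-variances then contracts by $\omega$ at each step, which proves (A).

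*The bound on $\kappa$.* Let $\mathbb E_z$ denote expectation with $Z_1=z$. Gaussian integration by parts gives
$$\mathcal MG(z)=\sigma^2z\,\mathbb E_z\big[H\phi'(H)G(\phi(H))/Q\big].$$
So $\mathcal M$ maps $C(I)$ boundedly into Lipschitz functions of the form $z\,g(z)$ with $g\in C(I)$. It acts on $g$ by the compact positive operator
$$\widetilde{\mathcal M}g(z)=\sigma^2\,\mathbb E_z\big[g(\phi(H))\,H\phi(H)\phi'(H)/Q\big].$$
Hence $\kappa$ is at most the spectral radius of $\widetilde{\mathcal M}$. For $g\ge0$, symmetry among the $Z_j$ gives
$$\int z^2\,\widetilde{\mathcal M}g\,d\mu^*=\mathbb E\Big[\frac{Q-\sigma_b^2}Q\,g(\phi(H))\,H\phi(H)\phi'(H)\Big]\le\omega\int z^2g\,d\mu^* .$$
Taking the Krein–Rutman eigenfunction for $g$ yields $\kappa\le\omega$.

*Part 1.* Let $w\sim\mathcal N(0,\sigma^2/k)$ be the first weight. Given $w$ and the $Z_j$, the variable $H$ is Gaussian with variance at least $\sigma_b^2+\sigma^2Z_2^2/k$. The function $\sqrt{\phi'}$ is integrable, and $\mathbb P(|Z_2|\le t)\le Ct$ uniformly for $\sigma_b\ge\sigma_0$. In particular $\mathbb E|Z_2|^{-3/4}\le C$. Therefore
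$$r(\tfrac12)\le\max T_{1/2}1\le C\sigma^{1/2}\,\mathbb E\big(\sigma_b^2+\sigma^2Z_2^2/k\big)^{-1/2}\le C'\min\big(\sigma^{1/2}/\sigma_b,\ \sigma^{-1/4}\big).$$
So $\rho\le r(1/2)^2\to0$.

*Part 2.* Let $\sigma\ge\sigma_b$. With probability bounded below, $|Z_2|\ge c$ and $|w|$ is comparable to $\sigma$. On that event, the conditional density of $H$ on $[-1,1]$ is at least $c/\sigma$. Thus $r(2)\ge\min T_21\ge c\sigma$. Similarly $\chi\ge c\sigma^2/\sqrt{q^*}\ge c'\sigma$.

*Part 3.* Write $\rho_k$ for the value at block size $k$. Choose widths $n_k$ so large that $e^{\lambda_{n_k}}$ lies within $1/k$ of $[\rho_k,\max(\rho_k,\omega)]$. Along this sequence the profile is $(0,\sigma)$, so $e^{\lambda_{n_k}}\to\sqrt\chi$ by Corollary 1. Since $\omega<1$, the claim follows. ∎

**Proof of (3).** We use the symmetrization of Hanin and Nica (2020). Let $S^\ell$ be independent uniform diagonal sign matrices, and put $\widehat W^\ell=S^\ell W^\ell S^{\ell-1}$.

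Given the past and $(S^\ell W^\ell,S^\ell b^\ell)$, the signs of $h^\ell$ are independent and uniform. So the matrices $D^\ell\widehat W^\ell$ are independent copies of $\Delta W$, where $\Delta$ is an independent diagonal matrix with independent entries uniform on $\{\alpha,1\}$. Their product is $S^LJ_LS^0$, which has the same norm as $J_L$.

Apply Appendix A to the weights $\Delta W$, with $\phi\equiv0$ and $d\equiv1$. Then $I=\{0\}$, so (A) is trivial and $\mathcal M=0$. Assumption (B) follows from (2), and Definition 2 reduces to (3). ∎
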